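# Following Users at the Edge with Logarithmic Backlog: Tight Bounds for Online Service Placement under an Augmented Migration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing, services migrate among edge nodes to follow their users, and the operator must keep the migration cost within a long-term budget. For this problem, Ouyang, Zhou and Chen stated an $[O(1/V),O(V)]$ trade-off between the latency gap to the offline optimum and the backlog of the budget queue. We observe that no online algorithm attains that guarantee at equal budgets, and we prove a tight replacement. Consider $M$ nodes, any number of users, and any input fixed in advance. Suppose that migration costs are within a factor $\chi$ of a metric and that simultaneous demands differ by at most a factor $\kappa$. Our randomized algorithm keeps the backlog at $O(\log V)$ on every sample path. Its long-run expected latency is at most $(1+\epsilon)\mu(\kappa)(T^{opt}+1/V)$, where $T^{opt}$ is the optimum of offline schedules with bounded bursts and a budget smaller by a factor $O(\chi\epsilon^{-1}\log^2M)$. The function $\mu(\kappa)$ is explicit. It equals $2$ for $\kappa\le4$ and $\sqrt\kappa/4+O(1)$ in general. Three worst-case lower bounds match the result. The factor $\mu(\kappa)$ cannot be lowered with any budget ratio independent of the number of users, any finite factor needs a ratio $\Omega(\log^2M)$, and the worst-case backlog must be $\Omega(\log V)$.

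## I. Introduction

Interactive mobile applications need response times that a remote data center cannot offer. Mobile edge computing (MEC) therefore hosts each user's service on a small server near the radio access network. When the user moves, the operator either accepts a longer communication path or pays to migrate the service. The nearest node is not always the best destination, because services on the same node share its processor.

Ouyang, Zhou and Chen [1] formulated this as latency minimization under a time-averaged migration budget, and tracked overspending with a virtual queue. Their main result [1, Theorems 5 and 6] states that drift-plus-penalty control has latency at most $\mu T^{opt}+O(1/V)$ and average backlog $O(V)$. Here $T^{opt}$ is the offline optimum and $V$ is a control parameter. The factor $\mu$ is $1$ for a centralized scheme that samples from exponentially many placements. For their distributed scheme it is an instance-dependent price of anarchy.

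The difficulty is that the cost of a migration depends on the previous placement. The usual drift comparison does not cover such costs, and Section III-D gives a two-node counterexample to the stated guarantee. This leaves three questions. How much extra budget does an online algorithm need? How close can its latency then come to the offline optimum? How large must its backlog be?

We answer them with a *price-based service placement framework*. It assumes bounded delays and migration costs within a factor $\chi$ of a metric, but no statistical model of mobility. Against offline schedules with bounded bursts, Theorem 2 gives three guarantees at once:

1. The latency factor is $(1+\epsilon)\mu(\kappa)$, which depends on the instance only through the demand spread $\kappa$. For the simulation parameters of [1] it is $2+2\epsilon$.
2. The budget is $O(\chi\epsilon^{-1}\log^2M)$ times the offline budget, however many users there are.
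3. For a fixed system, $\epsilon$ and burst size, the trade-off is $[O(1/V),O(\log V)]$. The backlog bound holds in every slot of every sample path.

Theorem 3 shows that $\mu(\kappa)$ is the exact threshold for budget ratios independent of the number of users, and that the orders $\log^2M$ and $\log V$ are optimal. We do not claim optimality in $\epsilon$ or $\chi$. We also obtain a polynomial-time $\mu(\kappa)$-approximation for the per-slot problem of [1], which needs no extra budget.

Section II discusses earlier work, and Section III sets up the model. Section IV describes the algorithm. Sections V and VI give the upper and lower bounds, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

One line of work applies Lyapunov optimization [2] to movement budgets. Ma, Zhou and Chen [3] add mobility prediction to the approach of [1] for a single user, and state an $[O(1/V),O(V)]$ trade-off for their reactive baseline. In antenna repositioning, Tae, Lee and Hong [4] note that dependence on the previous position obstructs the standard comparison, and they use a state-matched benchmark instead. Our benchmark follows its own trajectory. Restricting the spending pattern of a benchmark, as we do, is also common in budgeted online learning [5].

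A second line uses competitive analysis. Wang et al. [6] allocate edge resources under arbitrary mobility with a parameterized ratio for the total cost. Bhattacharya et al. [7] obtain competitive recourse for makespan load balancing. For one user, the closest results concern metrical task systems. Algorithms that are $1$-competitive in service cost and $O(\log^2M)$-competitive in movement are due to Bubeck et al. [8] and Coester and Lee [9]. The matching lower bound is due to Bubeck, Coester and Rabani [10]. We use [9] and [10] as black boxes, and both occurrences of $\log^2M$ come from them. Applying [9] directly to the $M^N$ joint placements of $N$ users gives only $O(N^2\log^2M)$. Coester, Huang and Mitzenmacher [11] linearize a cost through its dual, simulate an inner process within each slot, and play its best state. Our inner loop has the same pattern.

A third line concerns static congestion. Configuration relaxations with independent rounding give the factor $2$ for quadratic loads [12]–[14]. Our relaxation is of this kind, but processor sharing costs the number of users times their total demand. This product is not convex, which accounts for the dependence on $\kappa$. Our lower bounds borrow random merging from online partitioning and recoloring [15], [16], and geometric scales with an unknown end from adversarial knapsack problems [17]. To our knowledge, the threshold $\mu(\kappa)$, its online attainment and the logarithmic backlog for this problem are new.

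## III. System Model and Problem Formulation

We use the model of [1], with $M\ge2$ nodes, $N$ users and slots $t=1,2,\dots$ Table I lists the main symbols.

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $\Lambda_t(\mathbf c)$, $\Lambda_{\max}$ | Total latency of placement $\mathbf c$, and its upper bound |
| $\kappa$ | Bound on the ratio of two demands in one slot |
| $d_k$, $\chi$ | Migration metric of user $k$, and its distortion |
| $\Delta$, $\delta$ | Sum of the diameters, and least positive distance |
| $E_{avg}$, $Q(t)$ | Budget per slot, and backlog |
| $\rho$, $\sigma$ | Budget ratio, and burst size of the benchmark |

### A. Service Placement Model

A placement $\mathbf c$ assigns each user $k$ to a node $c_k$. The initial placement $\mathbf c(0)$ is given. An online algorithm sees the data of slot $t$ and then chooses $\mathbf c(t)$. The input is arbitrary, but does not depend on the algorithm's random choices.

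### B. QoS Model

User $k$ has demand $R^k(t)\in(0,R_{\max}]$ and communication delay $H_i^k(t)\in[0,H_{\max}]$ to node $i$. Node $i$ has capacity $F_i$, shared equally among its $N_i(\mathbf c)$ users. The total latency is
$$\Lambda_t(\mathbf c)=\sum_k\Big(H^k_{c_k}(t)+\frac{R^k(t)N_{c_k}(\mathbf c)}{F_{c_k}}\Big).$$
It is at most $\Lambda_{\max}=N(H_{\max}+NR_{\max}/\min_iF_i)$, which we take as known. We assume $R^k(t)\le\kappa R^l(t)$ for all $k,l,t$. The algorithm need not know $\kappa$.

### C. Migration Cost Model

Moving user $k$ from node $j$ to node $i$ costs $E^k_{ji}(t)$, and $E(t)$ is the total cost in slot $t$. We assume known metrics $d_k$ and a known $\chi\ge1$ with
$$d_k(j,i)/\chi\le E^k_{ji}(t)\le d_k(j,i).$$
This assumption is not made in [1]. However, any costs bounded between two positive constants satisfy it with a uniform metric. The simulation parameters of [1] correspond to $\chi=1.35$ and $\kappa=5/3$.

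Write $d(\mathbf c,\mathbf c')=\sum_kd_k(c_k,c'_k)$ and $\Delta=\sum_k\operatorname{diam}(d_k)$. Let $\delta$ be the least positive distance in any $d_k$.

### D. The Performance-Cost Trade-off

Given a budget $E_{avg}>0$, the backlog is
$$Q(0)=0,\qquad Q(t)=\max\{Q(t-1)+E(t)-E_{avg},\,0\}.$$
Thus $Q(t)$ is the largest overspending in a window ending at $t$. An algorithm *respects the budget* if $\limsup_T\frac1T\sum_{t\le T}\mathbb E E(t)\le E_{avg}$ on every input. A bounded backlog implies this.

**Example 1.** Take one user, two nodes, unit migration cost, a constant computing delay and $E_{avg}=1/6$. In each slot an independent, uniformly random node has communication delay $1$, and the other has delay $0$.

An online algorithm begins each slot on the bad node with probability $1/2$, and each migration saves at most $1$. If it respects the budget, its average communication delay is at least $1/2-1/6=1/3$.

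An offline schedule can split time into blocks of three slots, and spend each block on the node that is good more often. It migrates at rate $1/6$ and has average communication delay $1/4$.

The gap of $1/12$ does not depend on $V$, and the price of anarchy is $1$ for a single user. So the guarantee of [1] against the offline optimum fails even for i.i.d. inputs. We use the following benchmark instead.

**Definition 1.** A schedule is *$(b,\sigma)$-feasible* if its migration cost in every window of $n$ slots is at most $nb+\sigma$. Let $T^{opt}(b,\sigma)$ be the infimum of $\limsup_T\frac1T\sum_{t\le T}\Lambda_t(\mathbf y(t))$ over all such schedules $\mathbf y$, chosen with full knowledge of the input.

Some bound on bursts is needed. Otherwise, alternate ever longer stretches of Example 1 with proportionally long stretches in which $H=0$. An offline schedule saves its budget and incurs no communication delay, while an algorithm with bounded backlog cannot do so.

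## IV. Online Service Placement Algorithm

Nodes post prices, and users respond with probability distributions over nodes. The operator samples a placement from these distributions and adjusts a common weight on migration.

### A. Problem Transformation via Node Prices

A fractional placement $x=(x_{ki})$ gives each user a distribution over nodes. We identify placements with their indicator vectors. Fix a slot and omit $t$. For $u\ge0$, define
$$\pi(R,u)=\min_{a\in\{1,2,\dots\}}\Big(aR+\frac ua\Big).$$
One may read $u$ as the rent of a node. A user who shares the node $a$ ways pays its own delay and a fraction $1/a$ of the rent. Put
$$\psi_i(x)=\max_{u\ge0}\Big(\sum_kx_{ki}\,\pi(R^k,u)-u\Big),$$
and let $u_i$ be a maximizer. One exists because $\pi(R,u)=o(u)$. The *relaxed latency* and the *prices* are
$$\varphi(x)=\sum_{k,i}H_i^kx_{ki}+\sum_i\frac{\psi_i(x)}{F_i},\qquad g_{ki}(x)=H_i^k+\frac{\pi(R^k,u_i)}{F_i}.$$

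The loss in rounding is governed by
$$\mu(\kappa)=\sup\frac{\mathbb E[AR]\;\mathbb E[1+A]}{\mathbb E[A^2R]}.\tag{1}$$
The supremum is over finitely supported random pairs $(A,R)$, where $R\in[1,\kappa]$ and $A$ is a nonnegative integer that is not identically zero.

**Lemma 1.** *We have*
$$\mu(\kappa)=\sup_{b\in\{1,2,\dots\},\;z\in[0,1]}\frac{(\kappa+z(b-\kappa))\,(2+z(b-1))}{\kappa+z(b^2-\kappa)}.\tag{2}$$
*Moreover, $\mu(\kappa)\ge2$, with equality for $\kappa\le4$, and $\frac{\sqrt\kappa+3}4\le\mu(\kappa)\le\frac{\sqrt\kappa+7}4$.*

**Lemma 2.** *For every fractional placement $x$:*

*(a) $\varphi(x)\le\Lambda(\mathbf y)+\langle g(x),x-\mathbf y\rangle$ for every placement $\mathbf y$.*

*(b) $\varphi(x)\le\Lambda_{\max}$, $\langle g(x),x\rangle\le3\varphi(x)$, and $0\le g_{ki}(x)\le3\Lambda_{\max}$.*

*(c) If users choose nodes independently according to $x$, the expected latency is at most $\mu(\kappa)\varphi(x)$.*

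Both lemmas are proved in Appendix A. Part (a) separates the users, and part (b) will bound the movement that the prices cause.

### B. Online Fractional Placement

Each user runs the following known rule. Let $\mathcal W$ denote earthmover distance.

**Fact 1** (Coester and Lee [9]). *There is $\alpha=O(\log^2M)$, $\alpha\ge1$, with the following property. On every $M$-point metric $d$ of diameter $D$, a deterministic online rule starts from a point mass $x_0$ and maps nonnegative cost vectors $h_1,h_2,\dots$ to distributions $x_1,x_2,\dots$ For all $n$ and all points $y_1,\dots,y_n$,*
$$\sum_{s\le n}\langle h_s,x_s\rangle\le\sum_{s\le n}h_s(y_s)+\sum_{s=2}^nd(y_{s-1},y_s)+D,\tag{3}$$
$$\sum_{s\le n}\mathcal W(x_{s-1},x_s)\le\alpha\Big(\sum_{s\le n}\langle h_s,x_s\rangle+D\Big).\tag{4}$$

This is Theorem 1.3 of [9] in fractional form, averaged over the random trees of [18] as in the proof of Corollary 1.4 there. The rule is deterministic, so the costs may depend on its earlier states. For fractional placements, $\mathcal W$ denotes the sum over users. Then (3) and (4) hold for all users together, with $\Delta$ in place of $D$.

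Given $\epsilon\in(0,1]$, $\sigma\ge0$ and $V\ge2/\Lambda_{\max}$, set
$$\eta=\frac\epsilon{26},\quad\rho=\frac{160\chi\alpha}\eta,\quad K=\frac{\chi\sigma+2\Delta}\eta,\quad B=10\alpha K,\quad L=\Big\lceil\frac{16B}{E_{avg}}\Big\rceil,$$
$$\bar m=\lfloor\log_2(V\Lambda_{\max})\rfloor+1,\qquad\bar Q=8B(\bar m+2)+2B\bar m/\eta.$$

**Algorithm 1: Price-Based Fractional Placement.** Time is divided into epochs. The first has level $m=0$.

1. At the start of an epoch, restart every user's rule. Set $\lambda=2^mL/(VK)$ and $J=\lceil3\alpha\Lambda_{\max}/(\eta\delta\lambda)\rceil$.
2. In slot $t$, repeat $J$ times: compute the prices $g_t(x)$ at the current state $x$, and give the costs $g_t(x)/(\lambda J)$ to the users' rules.
3. Let $\Phi_t$ be the mean of $\varphi_t$ over the $J$ states at which prices were computed. Output as $x(t)$ one of these states with the least $\varphi_t$.
4. If the sum of $\Phi_t$ over the epoch has reached $\lambda K$, end it as an *up* epoch and increase $m$ by one. Otherwise, if it has lasted $L$ slots, end it as a *down* epoch and replace $m$ by $\max\{m-1,0\}$.

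At level $\bar m$ we have $\lambda K>L\Lambda_{\max}$, so the level never exceeds $\bar m$. The epochs and the $x(t)$ are deterministic functions of the input.

A slot takes $J=O(1+V\Lambda_{\max}E_{avg}/(\epsilon\delta))$ rounds. Each round needs one scalar concave maximization per node and one update per user.

### C. Sampling and Backlog Control

A *sample path* of an epoch is generated as follows. Each user independently draws a node from its distribution in the first slot. It then moves according to optimal couplings of its consecutive distributions. Such a path can be generated online, and it can be started in any slot by drawing from $x(t)$.

**Algorithm 2: Guarded Sampling.** Maintain a shadow placement $\mathbf s(t)$, with $\mathbf s(0)=\mathbf c(0)$.

1. In each epoch, let $\mathbf s$ follow a fresh sample path. If the $d$-length traveled along the current path would exceed $B/\eta$ in slot $t$, switch in that slot to a new independent path.
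2. Update $\tilde Q(t)=\max\{\tilde Q(t-1)+d(\mathbf s(t-1),\mathbf s(t))-E_{avg},0\}$, with $\tilde Q(0)=0$.
3. Set $\mathbf c(t)=\mathbf s(t)$ if $\tilde Q(t)\le\bar Q$, and $\mathbf c(t)=\mathbf c(t-1)$ otherwise.

## V. Performance Analysis

We first treat a single slot, then a single epoch, and finally the whole horizon.

### A. Approximation Ratio for One Slot

**Theorem 1.** *For any weights $w_{ki}\ge0$, the minimum of $\Lambda_t(\mathbf c)+\sum_kw_{k,c_k}$ can be approximated within the factor $\mu(\kappa)$ in deterministic polynomial time.*

The proof is in Appendix A. This is the per-slot problem $\mathcal P2$ of [1]. The best-response bound in [1, Theorem 4] depends on the capacities, the delays and the backlog, whereas $\mu(\kappa)$ depends on none of them.

### B. Latency and Migration within an Epoch

**Lemma 3.** *Let $I$ be an initial segment of an epoch and $\mathbf y$ an $(E_{avg}/\rho,\sigma)$-feasible schedule. Then*
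$$(1-6\eta)\sum_{t\in I}\Phi_t\le\sum_{t\in I}\Lambda_t(\mathbf y(t))+2\eta\lambda K.$$
*Moreover, a sample path of the epoch has expected $d$-length at most $B$.*

**Lemma 4.** *For every slot $t$,*
$$\mathbb E\Lambda_t(\mathbf s(t))\le\frac{\mu(\kappa)\Phi_t}{1-\eta},\qquad\Pr[\tilde Q(t)>\bar Q]\le\frac1{V\Lambda_{\max}}.$$

The proofs are in Appendix B. Every epoch has the same bound on its expected migration cost, and down epochs last long enough to repay it. The backlog is therefore governed by the number of levels, which is logarithmic in $V$.

### C. Optimality Analysis

**Theorem 2.** *Under the assumptions of Section III, let $\epsilon\in(0,1]$, $\sigma\ge0$ and $V\ge2/\Lambda_{\max}$. Algorithms 1 and 2 have the following guarantees on every input, with $\rho=O(\chi\epsilon^{-1}\log^2M)$.*

*(a) In every slot of every run,*
$$Q(t)\le\bar Q+\Delta=O\big(\epsilon^{-2}(\chi\sigma+\Delta)\log^2M\cdot\log(V\Lambda_{\max})\big).$$

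*(b) For every $(E_{avg}/\rho,\sigma)$-feasible schedule $\mathbf y$ and every $T$,*
$$\sum_{t\le T}\mathbb E\Lambda_t(\mathbf c(t))\le(1+\epsilon)\mu(\kappa)\Big(\sum_{t\le T}\Lambda_t(\mathbf y(t))+\frac{T+L}V\Big).$$
*In particular, the long-run expected latency is at most $(1+\epsilon)\mu(\kappa)\big(T^{opt}(E_{avg}/\rho,\sigma)+1/V\big)$.*

The proof is in Appendix C. The ratio $\rho$ depends on none of $N$, $\kappa$, $\sigma$ and $V$.

For a stationary random input, the burst condition can be removed. Fix a horizon $n\ge2\rho\Delta/E_{avg}$. Let $G_n$ be the least total latency over $n$ slots in hindsight, with a free initial placement and total migration cost at most $nE_{avg}/(2\rho)$. Concatenating the optimal schedules of consecutive blocks costs at most $nE_{avg}/\rho$ per block. This gives a feasible schedule for $\sigma=2nE_{avg}/\rho$. With this $\sigma$, the long-run expected latency is at most $(1+\epsilon)\mu(\kappa)(\mathbb EG_n/n+1/V)$.

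## VI. Performance Limits

Call an online algorithm *$(\nu,\rho,\sigma,V)$-competitive* if, on every input,
$$\limsup_T\frac1T\sum_{t\le T}\mathbb E\Lambda_t(\mathbf c(t))\le\nu\big(T^{opt}(E_{avg}/\rho,\sigma)+1/V\big).$$
Here $\nu,\rho\ge1$. The next theorem allows randomization and unlimited computation, and all its systems have $\chi=1$.

**Theorem 3.**

*(a) Let $\kappa\ge1$ and $\nu<\mu(\kappa)$. There are constants $M$ and $C$ such that, for every $\rho$, some system with $M$ nodes, demand spread at most $\kappa$ and at most $C^\rho$ users admits no budget-respecting $(\nu,\rho,\sigma,V)$-competitive algorithm once $\sigma$ and $V$ are large enough.*

*(b) There is $c_0>0$ such that, for every sufficiently large $M$, some single-user system with $M$ nodes has the following property. For every $\nu$ and every $\rho\le c_0\log^2M$, it admits no budget-respecting $(\nu,\rho,\sigma,V)$-competitive algorithm once $\sigma$ and $V$ are large enough.*

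*(c) There is a system with one user and two nodes with the following property. Fix $\nu$, $\rho$ and $\sigma\ge1$. If a $(\nu,\rho,\sigma,V)$-competitive algorithm always keeps $Q(t)\le Q_{\max}$, then $Q_{\max}=\Omega(\log V)$ as $V\to\infty$.*

The proof is in Appendix D. By part (a), any factor below $\mu(\kappa)$ requires $\rho=\Omega(\log N)$ in the worst case, even with a fixed number of nodes. In particular, the factor $2$ is necessary for identical demands. Part (b) shows that the extra budget in Theorem 2 cannot be avoided. Part (c) concerns the worst-case backlog and makes no claim about its time average.

## VII. Conclusion

We studied multi-user service placement under a long-term migration budget, with arbitrary mobility and approximately metric migration costs. Against offline schedules with bounded bursts, a budget ratio $O(\chi\epsilon^{-1}\log^2M)$ gives the latency factor $(1+\epsilon)\mu(\kappa)$ and an $[O(1/V),O(\log V)]$ trade-off. The threshold $\mu(\kappa)$ and the orders in $M$ and $V$ are optimal in the sense of Theorem 3. We leave open the best dependence on $\epsilon$ and $\chi$. Another open question is what an efficient algorithm can guarantee, at equal budgets, against the best online policy for a given mobility law.

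## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Write $X=\mathbb E[AR]$ and $Z=\mathbb E[A^2R]$. Conditioning on $A\ge1$ preserves $X/Z$ and does not decrease $\mathbb EA$. So we may assume $A\ge1$.

With the support and $\mathbb EA$ fixed, the ratio in (1) is linear-fractional in the probabilities. It is therefore maximized at a vertex of the feasible polytope. Such a vertex has at most two atoms $(a,r)$ and $(b,r')$, with $a\le b$. Now $X/Z$ is a weighted mean of $1/a$ and $1/b$, so we may take $r=\kappa$ and $r'=1$.

Suppose $a\ge2$, and let $v=\mathbb EA/a\ge1$. Replace $A$ by $1$ on the first atom, and on the second by an unbiased rounding of $b/a$ to its neighboring integers. Then $X$ becomes $X/a$ and $\mathbb EA$ becomes $v$, while $Z$ becomes at most $Z/a^2+1/4$. Since $Z/a^2\ge v^2$, the ratio is multiplied by at least
$$\frac{a(1+v)/(1+av)}{1+1/(4v^2)}\ge\frac{1+1/(1+2v)}{1+1/(4v^2)}\ge1.$$
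The largest value of $A$ has decreased. Repeating the two reductions therefore ends with $a=1$, which gives (2).

In (2), the choice $b=1$ gives $2$. The numerator minus twice the denominator equals
$$z(b-1)\big[(1-z)(\kappa-2b)-zb\big],$$
which is nonpositive when $\kappa\le4$.

For the lower bound, let $b=\lfloor\sqrt\kappa\rfloor$ and give equal mass to $(1,b^2)$ and $(b,1)$. The ratio is $(b+1)(b+3)/(4b)\ge b/4+1\ge(\sqrt\kappa+3)/4$.

For the upper bound, we use Kantorovich's argument. Let $s=\sqrt\kappa$. Since $R+s\le(1+s)\sqrt R$,
$$X+s\,\mathbb EA\le(1+s)\mathbb E[A\sqrt R]\le(1+s)\sqrt Z.$$
Hence $X\,\mathbb EA\le(1+s)^2Z/(4s)$. Together with $X\le Z$, this gives $\mu(\kappa)\le1+(1+s)^2/(4s)\le(s+7)/4$. ∎

**Proof of Lemma 2.** (a) By definition,
$$\langle g,x\rangle=\varphi(x)+\sum_iu_i/F_i.\tag{5}$$
If $\mathbf y$ puts $n\ge1$ users on node $i$, each of them has $\pi(R^k,u_i)\le nR^k+u_i/n$. Thus $\langle g,\mathbf y\rangle\le\Lambda(\mathbf y)+\sum_iu_i/F_i$. Subtracting this from (5) proves (a).

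(b) Taking $a=N$ gives $\psi_i\le N\sum_kx_{ki}R^k$, so $\varphi\le\Lambda_{\max}$. Let $a$ attain $\pi(R,u/2)$. Averaging the choices $a$ and $2a$ gives
$$\pi(R,u)\le\tfrac32aR+\tfrac{3u}{4a}=\tfrac32\pi(R,u/2).$$
Evaluating the objective of $\psi_i$ at $u_i/2$ now yields $\psi_i\ge\frac23(\psi_i+u_i)-u_i/2$. That is, $u_i\le2\psi_i$. By (5), $\langle g,x\rangle\le3\varphi$. Finally, $g_{ki}\le H_i^k+(R^k+u_i)/F_i\le\Lambda_{\max}+2\varphi$.

(c) Fix a node $i$ with $\sum_kx_{ki}>0$. The function $\pi(R^k,\cdot)$ is concave and piecewise linear, with slopes $1/a$ at its minimizers $a$. Optimality of $u_i$ gives weights $z_{ka}\ge0$, supported on these minimizers, with
$$\sum_az_{ka}=x_{ki},\qquad\sum_{k,a}z_{ka}/a\le1.\tag{6}$$
The inequality is an equality if $u_i>0$. Hence $\psi_i=\sum_{k,a}z_{ka}aR^k$.

Let $(A,R)$ equal $(a,R^k/\min_lR^l)$ with probability $z_{ka}/a$, and let $A=0$ with the remaining probability. By (1),
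$$\Big(\sum_kx_{ki}R^k\Big)\Big(1+\sum_kx_{ki}\Big)\le\mu(\kappa)\sum_{k,a}z_{ka}aR^k.\tag{7}$$
The expected computing delay at node $i$ is $F_i^{-1}\sum_kx_{ki}R^k(1+\sum_{l\ne k}x_{li})$. By (7), this is at most $\mu(\kappa)\psi_i/F_i$. Summing over nodes and adding the communication delay proves (c). ∎

**Proof of Theorem 1.** Take variables $z_{kia}\ge0$ with $1\le a\le N$. Minimize $\sum z_{kia}(H_i^k+w_{ki}+aR^k/F_i)$, subject to $\sum_{i,a}z_{kia}=1$ for each $k$ and $\sum_{k,a}z_{kia}/a\le1$ for each $i$. Every placement gives a feasible solution of the same cost, by taking $a=N_i(\mathbf c)$.

Inequality (7) used only (6). So independent rounding of $x_{ki}=\sum_az_{kia}$ loses at most the factor $\mu(\kappa)$. The method of conditional expectations makes the rounding deterministic. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $x_0,\dots,x_n$ be the states during $I$, and let $h_1,\dots,h_n$ be the costs. Put
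$$\Phi=\sum_{t\in I}\Phi_t,\qquad P=\sum_s\langle h_s,x_{s-1}\rangle,\qquad S=\sum_s\mathcal W(x_{s-1},x_s).$$
By Lemma 2(b), $P\le3\Phi/\lambda$, and every entry of $h_s$ lies in $[0,\eta\delta/\alpha]$. Total variation distance is at most $\mathcal W/\delta$, so
$$\Big|P-\sum_s\langle h_s,x_s\rangle\Big|\le\eta S/\alpha.$$
Inequality (4) gives $S\le\alpha(P+\Delta)+\eta S$, and therefore
$$S\le2\alpha(3\Phi/\lambda+\Delta).\tag{8}$$

Let $D_{\mathbf y}$ be the $d$-length of $\mathbf y$ between consecutive slots of $I$. Sum Lemma 2(a) over all rounds, and apply (3) with $\mathbf y(t)$ repeated $J$ times in slot $t$. We obtain
$$\frac\Phi\lambda\le\frac1\lambda\sum_{t\in I}\Lambda_t(\mathbf y(t))+\frac{\eta S}\alpha+D_{\mathbf y}+\Delta\le\frac1\lambda\sum_{t\in I}\Lambda_t(\mathbf y(t))+\frac{6\eta\Phi}\lambda+D_{\mathbf y}+2\Delta.$$
The segment has at most $L-1$ transitions, so
$$D_{\mathbf y}\le\chi\big(\sigma+(L-1)E_{avg}/\rho\big)\le\chi\sigma+\eta K.$$
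Thus $D_{\mathbf y}+2\Delta\le2\eta K$, which proves the first claim.

For the second claim, let $I$ contain all slots of the epoch except the last. Then $\Phi<\lambda K$. By the triangle inequality, the outputs $x(t)$ travel at most $S$ during $I$. They travel at most $\Delta$ in the last transition. By (8), the expected length is at most $2\alpha(3K+\Delta)+\Delta\le B$. ∎

**Proof of Lemma 4.** Fix an epoch. Realize its paths as independent copies $\boldsymbol\zeta^1,\boldsymbol\zeta^2,\dots$, each defined on the whole epoch. Let $\mathcal F_j$ be the event that $\boldsymbol\zeta^j$ has total length greater than $B/\eta$. By Lemma 3 and Markov's inequality, $\Pr[\mathcal F_j]\le\eta$.

Copy $j$ is used only if $\mathcal F_1,\dots,\mathcal F_{j-1}$ all occur, and these events are independent of copy $j$. Lemma 2(c) gives
$$\mathbb E\Lambda_t(\mathbf s(t))\le\sum_{j\ge1}\eta^{j-1}\mu(\kappa)\varphi_t(x(t))\le\frac{\mu(\kappa)\Phi_t}{1-\eta}.$$

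Next, put $Y_j=\Delta+\min\{\operatorname{length}(\boldsymbol\zeta^j),B/\eta\}$. The length traveled by $\mathbf s$ in the epoch, including the move into its first slot, is at most
$$U=\sum_jY_j\prod_{i<j}\mathbf 1_{\mathcal F_i}.$$
Let $\gamma=\eta/(2B)$. Then $\gamma Y_j\le1$ and $\mathbb EY_j\le2B$. Hence $\mathbb E[e^{\gamma Y_j}-1]\le2\eta$ and $\mathbb E[\mathbf 1_{\mathcal F_j}e^{\gamma Y_j}]\le e\eta\le1/2$. Telescoping gives
$$\mathbb Ee^{\gamma U}-1=\sum_j\mathbb E\Big[(e^{\gamma Y_j}-1)\prod_{i<j}\mathbf 1_{\mathcal F_i}e^{\gamma Y_i}\Big]\le4\eta.$$
Thus $\mathbb Ee^{\gamma(U-8B)}\le1$.

Number the epochs backward from the one containing $t$. Their variables $U_1,U_2,\dots$ are independent. Suppose that a window ending at $t$ meets $r$ epochs. It contains at least $r-2$ consecutive complete epochs. Among these, up epochs outnumber down epochs by at most $\bar m$, because the level stays in $[0,\bar m]$.

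The window therefore contains at least $(r-2-\bar m)/2$ down epochs. Each supplies a budget of $LE_{avg}\ge16B$. It follows that
$$\tilde Q(t)\le8B(\bar m+2)+\max_{r\ge0}\sum_{j\le r}(U_j-8B).$$
The process $\exp(\gamma\sum_{j\le r}(U_j-8B))$ is a nonnegative supermartingale in $r$. By Ville's maximal inequality, the maximum above exceeds $\bar m/\gamma$ with probability at most $e^{-\bar m}\le1/(V\Lambda_{\max})$. Since $\bar Q=8B(\bar m+2)+\bar m/\gamma$, the lemma follows. ∎

## Appendix C: Proof of Theorem 2

(a) Take any window. Let $t_1<\dots<t_r$ be its slots with $\tilde Q\le\bar Q$. No migration occurs in its other slots, so we may assume $r\ge1$.

The move at $t_1$ costs at most $\Delta$. By the triangle inequality, the later moves cost at most the length traveled by $\mathbf s$ during $(t_1,t_r]$. That length is at most $\tilde Q(t_r)+(t_r-t_1)E_{avg}$. So the window overspends by at most $\bar Q+\Delta$.

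(b) Truncate the last epoch at $T$, and put $\Phi=\sum_{t\le T}\Phi_t$. We bound the sum of $\lambda K$ over the epochs in three parts.

- An up epoch has $\lambda K$ at most its own sum of $\Phi_t$. These epochs contribute at most $\Phi$.
- Match each other epoch of level $m\ge1$ with the latest earlier up epoch of level $m-1$. This matching is injective, because returning to level $m$ after a down epoch at level $m$ requires a new such up epoch. These epochs contribute at most $2\Phi$.
- At most $T/L+1$ other epochs have level $0$. Each contributes $L/V$.

The total is at most $3\Phi+(T+L)/V$. Summing Lemma 3 over the epochs gives
$$(1-12\eta)\Phi\le\sum_{t\le T}\Lambda_t(\mathbf y(t))+\frac{2\eta(T+L)}V.$$
We have $\mathbf c(t)=\mathbf s(t)$ unless $\tilde Q(t)>\bar Q$. Lemma 4 therefore yields
$$\sum_{t\le T}\mathbb E\Lambda_t(\mathbf c(t))\le\frac{\mu(\kappa)\Phi}{1-\eta}+\frac TV.$$
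Finally, $(1-\eta)(1-12\eta)\ge1-\epsilon/2\ge1/(1+\epsilon)$ and $2\eta+1/\mu(\kappa)\le1$. Combining these inequalities proves (b). ∎

## Appendix D: Proof of Theorem 3

We use random inputs made of independent rounds. Costs per slot are bounded. By the reverse Fatou lemma, budget and latency guarantees that hold on every input also hold on average over these inputs.

### Proof of (a)

*Constants.* By Lemma 1 and rational approximation, there are pairs $(a_i,r_i)$, $i\in\mathbb Z_q$, with integers $a_i\ge1$ and $r_i\in[1,\kappa]$, whose empirical distribution has ratio greater than $\nu$ in (1). Put
$$s=\sum_ia_i,\qquad S_1=\sum_ia_ir_i,\qquad S_2=\sum_ia_i^2r_i.$$
Then $S_1(1+s/q)>\nu S_2$. Replicating the list increases $q$ while preserving $s/q$ and $S_1/S_2$. After enough replication, we can choose a large multiple $n$ of $s$ such that
$$\Lambda_0:=S_1\Big(1+(s-1)\Big(\frac1q-\frac1n\Big)\Big)>\nu S_2.$$
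Put $\xi=(\Lambda_0-\nu S_2)/4$. None of these constants depends on $\rho$. Let
$$\ell=\lceil2\kappa s^3\rho/\xi\rceil,\qquad E_{avg}=2s\rho/\ell.$$

*System.* There are $q$ clusters, indexed by $\mathbb Z_q$. Each has a slow node of capacity $1$ and a fast node of capacity $\nu N^2/\xi$, so $M=2q$. Migration costs $1/(2\ell)$ within a cluster and $1$ between clusters. The users are the points of $[n]^\ell$, so $N=n^\ell\le C^\rho$ for a constant $C$.

*Input.* Create $s$ *roles*, of which $a_i$ have color $i$ and demand $r_i$. A round has $\ell$ phases. For phase $j$, draw an independent uniform bijection from $[n]$ to the pairs (label, role), with $n/s$ labels. In this phase, each user takes the label and role of its $j$-th coordinate.

A *line* consists of $n$ users who agree outside coordinate $j$. A *group* consists of the $s$ users on one line with one label. The phase has $N/s$ slots and tests one group per slot, in a fixed order of lines and labels.

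A tested user has the demand of its role. Its communication delay is $0$ to slow nodes and $\kappa s^2$ to fast nodes. All other users have demand $1$ and no communication delay.

*Offline schedule.* Throughout a round, keep each user in the cluster given by the sum, modulo $q$, of its $\ell$ colors. Use the slow node when the user is tested, and the fast node otherwise.

Within a group, the colors from the other phases agree. So the clusters of its members are a cyclic shift of their current colors, and the group has latency $S_2$. The other users contribute at most $\xi/\nu$.

Migration costs at most $N$ in the first slot of a round and at most $s/\ell$ in every other slot. A round has $\ell N/s$ slots, so the schedule is $(2s/\ell,N)$-feasible. For $\sigma\ge N$ and $V\ge\nu/\xi$, a competitive algorithm must therefore have average latency at most $\nu S_2+2\xi$.

*Online algorithms.* Let $f$ give the users' clusters just before a phase. It is independent of the bijection for that phase. For a group, let $X$ be the latency it would have alone on the slow nodes specified by $f$. Then $X\le\kappa s^2$.

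Any two roles in a given group are filled by a uniform pair of distinct users on its line. By convexity, these users have the same value of $f$ with probability at least $1/q-1/n$. Hence $\mathbb EX\ge\Lambda_0$.

Suppose that no member of the tested group has changed cluster since the phase began. Then the actual latency is at least $X$, because either all members are on slow nodes or one of them pays $\kappa s^2$.

Each user is tested once per phase. So each change of cluster costs $1$ and invalidates this estimate in at most one slot. A budget-respecting algorithm thus has average latency at least
$$\Lambda_0-\kappa s^2E_{avg}\ge\Lambda_0-\xi=\nu S_2+3\xi,$$
a contradiction. ∎

### Proof of (b)

In a metrical service system, each request is a nonempty set into which the server must move. By [10], some $M$-point metric has randomized competitive ratio $\Omega(\log^2M)$ for this problem. Let $D$ be its diameter and $o$ the starting point. By Yao's principle [10, Theorem 3], there are $\beta=\Omega(\log^2M)$ and a distribution on request sequences of bounded length such that every online algorithm pays at least $4\beta(\mathbb E\,\mathrm{OPT}+D)$ in expectation.

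Concatenate $r$ independent sequences, each followed by the request $\{o\}$. Put $C_0=2r(\mathbb E\,\mathrm{OPT}+D)$. Every online algorithm pays at least $2\beta C_0$ in expectation. By the law of large numbers, the offline cost is at most $C_0$ with probability tending to $1$.

All costs are $O(r)$, so conditioning on this event changes expected costs by $o(r)$. For large $r$, we obtain a random round with offline cost always at most $C_0$ and expected online cost at least $\beta C_0$. Pad it to a fixed length $n$ with requests $\{o\}$.

Use this metric for one user starting at $o$, with $E_{avg}=\beta C_0/(2n)$. The communication delay is $0$ on the requested set and $1$ elsewhere. The computing delay is an arbitrarily small constant $\theta$. Serving all requests optimally is $(C_0/n,2C_0)$-feasible. Thus $T^{opt}(E_{avg}/\rho,\sigma)=\theta$ whenever $\rho\le\beta/2$ and $\sigma\ge2C_0$.

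Given an online placement algorithm, replace each position outside the requested set by a fixed point of that set. This gives an online algorithm that serves all requests. Each replacement adds at most $2D$ to its movement. A budget-respecting algorithm therefore has average communication delay at least
$$\frac{\beta C_0/n-E_{avg}}{2D}=\frac{\beta C_0}{4Dn}.$$
This exceeds $\nu(\theta+1/V)$ for small $\theta$ and large $V$. ∎

### Proof of (c)

Take unit capacities, unit migration cost, $H_{\max}=R_{\max}=1$ and $E_{avg}=1/8$. Put $\Gamma=24\nu$. Let $p$ be the largest integer with $\Gamma^p(p+\lceil8\rho\rceil)\le V$, so that $p=\Omega(\log V)$. A round has $n=p+\lceil8\rho\rceil$ slots. Put $h=\Gamma^{1-p}$, and let the demand be $h/(\Gamma n)$ in every slot. Note that $1/V\le h/(\Gamma n)$.

In each round, draw $j^*\in\{1,\dots,p\}$ with $\Pr[j^*\ge j]=\Gamma^{1-j}$. In each slot $j\le j^*$, an independent uniform node has communication delay $\Gamma^{j-p}$. All other communication delays are $0$.

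The offline schedule spends the whole round at the good node of slot $j^*$. It moves at most once per round, so it is $(E_{avg}/\rho,1)$-feasible. Its expected communication delay per round is at most
$$\sum_{j<p}\Pr[j^*>j]\,\Gamma^{j-p}\le ph/\Gamma.$$
By the strong law of large numbers, a competitive algorithm has long-run expected latency per round at most $\nu(p+2)h/\Gamma\le ph/8$.

Fix a round. Let $\theta_j$ be the probability that the algorithm migrates in slot $j$, given $j^*\ge j$. Because the algorithm is online, $\theta_j$ is also this probability given $j^*=p$. The backlog bound then gives $\sum_{j\le p}\theta_j\le Q_{\max}+p/8$.

As in Example 1, the expected communication delay in the round is at least
$$\sum_{j\le p}\Gamma^{1-j}\Gamma^{j-p}\Big(\frac12-\theta_j\Big)\ge h\Big(\frac{3p}8-Q_{\max}\Big).$$
Comparing the two estimates gives $Q_{\max}\ge p/4$. ∎
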